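# The Log Loss Function Determines Every Predictive Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive complexity carries Kolmogorov complexity over from the log loss function to other loss functions, and each of them comes with its own theory of randomness. Vovk showed that the classical theory, that of log loss, is the most selective. We show that it determines all the others. For every computable proper mixable loss function on a finite label space, the predictive complexity of a data sequence equals, to within an additive constant, the largest loss suffered on it by a probability measure for which it is typical in the classical sense. This gives a criterion of optimality of prediction algorithms in terms of Martin-Löf randomness. For example, an algorithm is optimal for a sequence under the Brier loss function if and only if the sequence is Martin-Löf random for a measure whose predictions differ from the algorithm's by a square-summable sequence. We deduce an exact integral test for the excess log loss that may be unavoidable on such sequences. We also find their Turing degrees.

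## 1 Introduction

Predictive complexity was introduced by Vovk and Watkins [18] to measure how hard an individual data sequence is to predict under a given loss function. Under the log loss function it is a version of Kolmogorov complexity, and a prediction algorithm attains it exactly on the sequences that are Martin-Löf random for that algorithm. Other loss functions lead to other complexities and other notions of randomness; the theory for the Brier loss function is developed in [14].

Vovk [15] compared these theories. He proved that optimality under log loss implies optimality under every computable proper mixable loss function, and that the converse fails for the Brier and spherical loss functions. This leaves open what the other complexities measure and what the weaker kinds of optimality say about the data. We answer both questions within the classical theory.

- **Theorem 1** is a formula for predictive complexity, valid for every data sequence to within an additive constant. Take all probability measures that the data do not refute, in the classical sense. Predictive complexity is the loss of the worst of them. The set of measures does not depend on the loss function.
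- **Theorem 2** says that an algorithm with finite losses is optimal if and only if the data are Martin-Löf random for some measure whose predictions are at a finite total divergence from the algorithm's.

These two theorems allow any finite label space and require neither smoothness nor strict propriety. The measures in them need not be computable. The remaining results, for binary labels and smooth loss functions, show how much this matters.

- **Theorem 3** finds the excess log loss that may be unavoidable on sequences that can be predicted optimally under a loss function of degree $k\ge2$. A nondecreasing rate $h(T)$ can be forced on all algorithms if and only if $\sum_T(h(T)/T)^k<\infty$. Whether the right rate is about $T^{1-1/k}$ is asked in a list of open problems contained, but not typeset, in the arXiv source of [15].
- **Theorem 4** finds the Turing degrees of the sequences that can be predicted optimally. In particular, some noncomputable sequences admitting Brier-optimal prediction cannot be computably transformed into any noncomputable sequence admitting log-optimal prediction.

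The earlier descriptions of predictive complexity known to us are inequalities between different complexities [5, 15], or concern its growth rate on data from i.i.d. or ergodic sources [4, 7]. One half of Theorem 1 is the argument of [15] run with an oracle, and rests on a supermartingale inequality from defensive forecasting [2]. The new half is the existence of a typical measure that predicts *no better* than predictive complexity. Its proof uses a minimax argument of the kind that produces forecasts passing all tests [10, 11, 16], together with effective compactness, a standard tool in the study of uniform and prequential randomness [10, 17]. Lemma 4 adapts the method of Vovk's criterion of randomness [13], and the proof of Theorem 4 uses two devices found in [9].

## 2 Loss Functions

Let $\mathbf Y$ be a finite set of labels and $\Delta$ the simplex of probability distributions on it. We call $q\in\Delta$ *positive* if all its coordinates are positive, and write $\mathbb E_q$ for expectation under $q$. A *loss function* is a map $\lambda:\Delta\times\mathbf Y\to[0,\infty]$ that is finite at positive predictions. As in [15], it is *CPM* if it has the following three properties.

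- It is *computable*: each $e^{-\lambda(\cdot,y)}$ is a computable, and hence continuous, function on $\Delta$.
- It is *proper*: $\mathbb E_q\lambda(q,\cdot)\le\mathbb E_q\lambda(p,\cdot)$ for all $p,q\in\Delta$.
- It is *mixable*: there is $\eta>0$ such that, for all $p,q\in\Delta$ and $s\in(0,1)$, some $r\in\Delta$ satisfies
$$
e^{-\eta\lambda(r,\cdot)}\ge(1-s)e^{-\eta\lambda(q,\cdot)}+se^{-\eta\lambda(p,\cdot)}.\tag{1}
$$

Inequality (1) persists when $\eta$ is decreased, so we fix a rational $\eta$. It also implies
$$
\lambda(r,\cdot)\le(1-s)\lambda(q,\cdot)+s\lambda(p,\cdot).\tag{2}
$$
From now on $\lambda$ is a CPM loss function.

### Examples

The log loss function $-\ln p(y)$ and the Brier loss function $\frac12\sum_{y'}(\mathbf 1_{y'=y}-p(y'))^2$ are CPM; for the latter see [19]. For binary labels, so is the spherical loss function $1-p(y)/\|p\|$, where $\|\cdot\|$ is the Euclidean norm [15].

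### A Consequence of Mixability and Propriety

The following inequality is known (cf. [2]).

**Lemma 1.** *For positive $q$ and arbitrary $p$, $\ \mathbb E_q e^{\eta(\lambda(q,\cdot)-\lambda(p,\cdot))}\le1$.*

*Proof.* Let $v$ be the function under the expectation sign. For $r$ as in (1) we have $\eta(\lambda(q,\cdot)-\lambda(r,\cdot))\ge\ln(1-s+sv)$. Propriety gives $\mathbb E_q\ln(1-s+sv)\le0$. Divide by $s$ and let $s\to0$. ∎

## 3 Complexity and Typicality

Observations $z=(x,y)$ belong to $\mathbf Z=\mathbf X\times\mathbf Y$, where $\mathbf X$ is a finite set of objects. The empty sequence is $\Box$, and $\zeta^T$ is the prefix of length $T$ of $\zeta\in\mathbf Z^\infty$. We write $\tau\preceq\sigma$ if $\tau$ is a prefix of $\sigma$, and $K$ for prefix Kolmogorov complexity.

A *strategy* is any function $F:\mathbf Z^*\times\mathbf X\to\Delta$, and a *prediction algorithm* is a computable strategy. Its loss on $\sigma=(z_1,\dots,z_T)$ is
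$$
\operatorname{Loss}^\lambda_F(\sigma):=\sum_{t=1}^T\lambda(p_t,y_t),\qquad p_t:=F(z_1,\dots,z_{t-1},x_t).
$$
A *superloss process* is a function $L:\mathbf Z^*\to[0,\infty]$ such that, for all $\sigma$ and $x$, some $p\in\Delta$ satisfies $L(\sigma,x,y)\ge L(\sigma)+\lambda(p,y)$ for all $y$. Among the upper semicomputable superloss processes there is one that is least to within an additive constant [6]. It is finite, is denoted $\mathcal K^\lambda$, and is called *predictive complexity*.

We set $D^\lambda_F:=\operatorname{Loss}^\lambda_F-\mathcal K^\lambda$. A prediction algorithm $F$ is *optimal for $\zeta$ under $\lambda$* if $\sup_TD_F^\lambda(\zeta^T)<\infty$. (In [15] this is also expressed by calling $\zeta$ random with respect to $F$ under $\lambda$.) The superscript $\ln$ refers to the log loss function.

We will use the usual mixing construction. Let $U_1,U_2,\dots$ be uniformly upper semicomputable superloss processes, and let $\pi_n>0$ be uniformly lower semicomputable weights with sum at most 1. By compactness, (1) extends to countable mixtures, so $-\eta^{-1}\ln\sum_n\pi_ne^{-\eta U_n}$ is an upper semicomputable superloss process. Hence, uniformly in $n$,
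$$
\mathcal K^\lambda\le U_n+\eta^{-1}\ln(1/\pi_n)+O(1).\tag{3}
$$

### Classical Randomness

A *model* is a probability measure $P$ on $\mathbf Z^\infty$ such that the probability $P(\sigma)$ of every finite prefix is a positive rational number. It need not be computable, and we use the function $\sigma\mapsto P(\sigma)$ as an oracle. A model is also a strategy, with predictions
$$
q_t:=P(y_t=\cdot\mid z_1,\dots,z_{t-1},x_t),
$$
so $\operatorname{Loss}_P^\lambda$ is defined and finite.

Let $M^P$ be the a priori semimeasure on $\mathbf Z^*$ given by a fixed universal machine with oracle $P$, normalized by setting $M^P(\Box)=1$. The classical *randomness deficiency* is
$$
d(\sigma\mid P):=\max_{\tau\preceq\sigma}\ln\frac{M^P(\tau)}{P(\tau)}\ \ge0.
$$
It is lower semicomputable with oracle $P$. We say that $\sigma$ is *typical* for $P$ if $d(\sigma\mid P)\le3$. A sequence $\zeta$ is *Martin-Löf random* for $P$ (with oracle $P$) if and only if $\sup_Td(\zeta^T\mid P)<\infty$. See [12] for this background.

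A *test* is a family of nonnegative $P$-supermartingales $S_P$ with $S_P(\Box)\le1$, one for each model $P$, that is lower semicomputed by a single machine with oracle $P$. Since $PS_P$ is a semimeasure, every test satisfies
$$
\ln S_P(\sigma)\le d(\sigma\mid P)+O(1)\tag{4}
$$
uniformly in $P$ and $\sigma$. Ville's inequality gives
$$
P\{\zeta:\ \sup\nolimits_Td(\zeta^T\mid P)>r\}\le e^{-r}.\tag{5}
$$

### Two Compact Spaces

A *grid model* is a model whose conditional probabilities $P(z_t\mid z_1,\dots,z_{t-1})$ are multiples of $1/N_t$, where $N_t:=2^{t+1}|\mathbf Z|$.

For every probability measure $Q$ on $\mathbf Z^\infty$ there is a grid model $P\ge Q/2$. To see this, multiply each conditional probability of $Q$ at step $t$ by $1-2^{-t-1}$ and replace it by the next larger multiple of $1/N_t$. The results sum to at most 1, and the remainder can be added to any one of them. It remains to note that $\prod_{t\ge1}(1-2^{-t-1})\ge1/2$.

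The space $\mathcal G$ of grid models is a computable product of finite sets, and the space $\mathcal S$ of strategies is a countable power of $\Delta$. Both are *effectively compact*: their finite covers by basic open sets can be enumerated.

On such a space, the maximum of an upper semicomputable function $f$ over a nonempty effectively closed set is attained and is upper semicomputable, uniformly in any parameters. Indeed, the maximum is less than $r$ if and only if $\{f<r\}$ and the complement of the set together cover the space.

## 4 A Formula for Predictive Complexity

**Theorem 1.** *For every CPM loss function $\lambda$,*
$$
\mathcal K^\lambda(\sigma)=\sup\bigl\{\operatorname{Loss}^\lambda_P(\sigma):\ \sigma\text{ is typical for the model }P\bigr\}+O(1)\tag{6}
$$
*uniformly in $\sigma\in\mathbf Z^*$. The same is true with $P$ restricted to grid models.*

The set of models in (6) is defined by the classical theory alone, and $\lambda$ enters only through the quantity being maximized. The inequality "$\ge$" is contained in the next lemma.

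**Lemma 2.** *Uniformly in $\sigma$ and in the model $P$,*
$$
\operatorname{Loss}_P^\lambda(\sigma)\le\mathcal K^\lambda(\sigma)+d(\sigma\mid P)/\eta+O(1).
$$

*Proof.* Let $S_P:=\exp(\eta(\operatorname{Loss}^\lambda_P-\mathcal K^\lambda))$. Given the past and the new object, the increment of $\mathcal K^\lambda$ is at least $\lambda(p,\cdot)$ for some $p$. So $S_P$ is a $P$-supermartingale by Lemma 1. It is lower semicomputable with oracle $P$, and $S_P(\Box)\le1$. Apply (4). ∎

For the opposite inequality we first replace the constraint of typicality by a penalty. For integers $n\ge1$ set
$$
L_n(\sigma):=\max_{P\in\mathcal G}\bigl(\operatorname{Loss}^\lambda_P(\sigma)-n\,d(\sigma\mid P)\bigr)+2n.\tag{7}
$$
These functions are finite, and they are uniformly upper semicomputable since $\mathcal G$ is effectively compact. The maximizing model in (7) is chosen with knowledge of the whole of $\sigma$. Nevertheless, a single strategy does as well on all sequences at once.

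**Lemma 3.** *For every $n$ there is a strategy $F$ with $\operatorname{Loss}^\lambda_F(\sigma)\le L_n(\sigma)$ for all $\sigma\in\mathbf Z^*$.*

*Proof.* Each of these inequalities defines a closed subset of the compact space $\mathcal S$. It therefore suffices to satisfy them on an arbitrary finite set $\Sigma\subseteq\mathbf Z^*$. Let
$$
A:=\{a\in\mathbb R^\Sigma:\ \operatorname{Loss}_F^\lambda\le a\text{ on }\Sigma\text{ for some }F\in\mathcal S\}.
$$
This set is nonempty and closed upwards. It is closed by the compactness of $\mathcal S$. It is convex, as one sees by applying (2) at each step.

Suppose that the restriction of $L_n$ to $\Sigma$ is not in $A$, and separate it strictly from $A$ by a linear functional. The coefficients are nonnegative because $A$ is closed upwards. After normalization they form a probability distribution $\mu$ on $\Sigma$ with
$$
\mathbb E_\mu L_n<\inf_{a\in A}\mathbb E_\mu a.\tag{8}
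$$

Draw $\sigma$ from $\mu$ and extend it to an infinite sequence by repeating a fixed observation. Let $Q$ be the distribution of the result, and take a grid model $P\ge Q/2$. By (5),
$$
\mu\{\sigma:d(\sigma\mid P)>r\}\le Q\{\zeta:\sup\nolimits_Td(\zeta^T\mid P)>r\}\le2e^{-r}.
$$
Integration over $r\ge0$ gives $\mathbb E_\mu d(\cdot\mid P)\le2$. Using this $P$ in (7), we obtain $\mathbb E_\mu L_n\ge\mathbb E_\mu\operatorname{Loss}^\lambda_P$. But $P$ is a strategy, so the restriction of $\operatorname{Loss}^\lambda_P$ to $\Sigma$ belongs to $A$. This contradicts (8). ∎

The strategy in Lemma 3 need not be computable, so it does not yet bound $\mathcal K^\lambda$. We restore semicomputability by taking the worst of all such strategies.

*Proof of Theorem 1.* Let $\mathcal F_n$ be the set of strategies satisfying the conclusion of Lemma 3. It is nonempty. It is effectively closed, uniformly in $n$, because $\lambda$ is computable and $L_n$ is upper semicomputable. Hence the functions
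$$
U_n(\sigma):=\max_{F\in\mathcal F_n}\operatorname{Loss}^\lambda_F(\sigma)
$$
are uniformly upper semicomputable, and $0\le U_n\le L_n$.

Each $U_n$ is a superloss process. Indeed, if $F$ attains the maximum at $\sigma$, then for all $x$ and $y$,
$$
U_n(\sigma,x,y)\ge\operatorname{Loss}^\lambda_F(\sigma,x,y)=U_n(\sigma)+\lambda(F(\sigma,x),y).
$$

Apply (3) with $\pi_n=1/(2n^2)$. There is a constant $C_1$ such that, for all $n$ and $\sigma$, a grid model $P$ attaining the maximum in (7) satisfies
$$
\mathcal K^\lambda(\sigma)\le\operatorname{Loss}^\lambda_P(\sigma)-n\,d(\sigma\mid P)+2n+\tfrac2\eta\ln n+C_1.\tag{9}
$$
Combining this with Lemma 2, we get
$$
(n-1/\eta)\,d(\sigma\mid P)\le2n+\tfrac2\eta\ln n+C_2,
$$
where $C_2$ depends on neither $n$ nor $\sigma$.

Fix $n$ so large that the last inequality forces $d(\sigma\mid P)\le3$. Then $\sigma$ is typical for $P$, and (9) gives $\mathcal K^\lambda(\sigma)\le\operatorname{Loss}_P^\lambda(\sigma)+O(1)$. Together with Lemma 2, this proves both forms of (6). ∎

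At the cost of a logarithmic term, the oracles can be removed and the formula written in terms of the ordinary complexity of finite objects.

**Corollary 1.** *There is a constant $c$ such that, for every CPM loss function $\lambda$, all $T\ge2$, and all $\sigma\in\mathbf Z^T$,*
$$
\mathcal K^\lambda(\sigma)=\sup\bigl\{\operatorname{Loss}_R^\lambda(\sigma):\ K(\sigma\mid R)\ge-\log_2R(\sigma)-c\log_2T\bigr\}+O(\log T),
$$
*where $R$ ranges over the positive rational-valued probability distributions on $\mathbf Z^T$.*

*Proof.* As in Lemma 2, the function $R\exp(\eta(\operatorname{Loss}_R^\lambda-\mathcal K^\lambda))$ sums to at most 1 over $\mathbf Z^T$ and is lower semicomputable given $R$. By the coding theorem it is $O(2^{-K(\sigma\mid R)})$. This gives "$\ge$".

For "$\le$", let $P_T$ be the restriction of a model $P$ to $\mathbf Z^T$. The function
$$
\tau\mapsto\sum_{\rho\succeq\tau,\ \rho\ne\Box}\frac{2^{-K(\rho\mid P_{|\rho|})}}{2|\rho|^2}
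$$
is a semimeasure that is lower semicomputable with oracle $P$, uniformly in $P$. Hence $2^{-K(\sigma\mid P_T)}=O(T^2M^P(\sigma))$. If $\sigma$ is typical for $P$, then $R:=P_T$ satisfies the constraint for a suitable absolute constant $c$. Apply Theorem 1. ∎

In the presence of objects, $\mathcal K^{\ln}$ is the on-line a priori complexity of [3]. So Corollary 1 also expresses on-line complexity through off-line complexity.

## 5 A Criterion of Optimality

Fix a rational $B\ge2/\eta$. For positive $q$ and arbitrary $p$, define the *divergence*
$$
\delta(q,p):=\mathbb E_q\min\bigl(\lambda(p,\cdot)-\lambda(q,\cdot),\,B\bigr).
$$
If $\lambda$ is bounded, we can take $B\ge\sup\lambda$. Then $\delta$ is the usual Bregman divergence of $\lambda$.

**Theorem 2.** *Let $\lambda$ be a CPM loss function, $F$ a prediction algorithm, and $p_1,p_2,\dots$ its predictions on $\zeta\in\mathbf Z^\infty$. Then $F$ is optimal for $\zeta$ under $\lambda$ if and only if all $\lambda(p_t,y_t)$ are finite and $\zeta$ is Martin-Löf random for some model whose predictions $q_t$ on $\zeta$ satisfy*
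$$
\sum_{t=1}^\infty\delta(q_t,p_t)<\infty.
$$

For the Brier loss function, $\delta(q,p)=\frac12\|q-p\|^2$. For the spherical loss function,
$$
\delta(q,p)=\frac{\|q\|}2\left\|\frac q{\|q\|}-\frac p{\|p\|}\right\|^2,
$$
which is within constant factors of $\|q-p\|^2$. This gives the following special case.

**Corollary 2.** *An algorithm $F$ is optimal for $\zeta$ under the Brier loss function (or, for binary labels, the spherical one) if and only if $\zeta$ is Martin-Löf random for a model with $\sum_t\|q_t-p_t\|^2<\infty$.*

For the proof, set $b:=\eta B\ge2$ and
$$
g(u):=\min(u,b)-1+e^{-u},\qquad u\in(-\infty,\infty].
$$
Note that $g(u)>0$ for $u\ne0$, and that $g(u)\ge1$ for $u\ge b$.

**Lemma 4.** *There is a positive integer $C$ such that, for all positive $q$ and all $p$, the function $u:=\eta(\lambda(p,\cdot)-\lambda(q,\cdot))$ and the number $\delta:=\delta(q,p)$ satisfy*
$$
0\le\mathbb E_qg(u)\le\eta\delta,\qquad
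\mathbb E_qe^{-u/2}\le e^{-\delta/C},\qquad
\mathbb E_qe^{\min(u,b)}\le e^{C\delta}.
$$

*Proof.* By Lemma 1, $a:=1-\mathbb E_qe^{-u}\ge0$. Since $\eta\delta=a+\mathbb E_qg(u)$, the first claim follows.

For some $C_0\ge1$ and all $u\in(-\infty,\infty]$,
$$
g(u)\le C_0(1-e^{-u/2})^2,\qquad e^{\min(u,b)}-1-\min(u,b)\le C_0g(u).
$$
This is because, in each case, the ratio of the two sides is continuous away from 0 and has finite limits at $0$ and $\pm\infty$. Therefore
$$
\mathbb E_qe^{-u/2}=1-\frac{a+\mathbb E_q(1-e^{-u/2})^2}2\le1-\frac{\eta\delta}{2C_0}
$$
and
$$
\mathbb E_qe^{\min(u,b)}\le1+(1+C_0)\eta\delta.
$$
Now use $1+x\le e^x$. ∎

*Proof of Theorem 2.* For any model $P$ write
$$
u_t:=\eta(\lambda(p_t,y_t)-\lambda(q_t,y_t)),\qquad\delta_t:=\delta(q_t,p_t).
$$
By Lemma 4, each of the three products
$$
\prod_{t\le T}(1+g(u_t))e^{-\eta\delta_t},\qquad
\prod_{t\le T}e^{\min(u_t,b)-C\delta_t},\qquad
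\prod_{t\le T}e^{\delta_t/C-u_t/2}
$$
is a $P$-supermartingale. They are computable with oracle $P$, and so are tests. With $d_T:=d(\zeta^T\mid P)$, inequality (4) gives
$$
\sum_{t\le T}\ln(1+g(u_t))\le\eta\sum_{t\le T}\delta_t+d_T+O(1),\tag{10}
$$
$$
\sum_{t\le T}\min(u_t,b)\le C\sum_{t\le T}\delta_t+d_T+O(1),\tag{11}
$$
$$
\frac1C\sum_{t\le T}\delta_t\le\frac12\sum_{t\le T}u_t+d_T+O(1).\tag{12}
$$
The constants do not depend on $P$, $\zeta$, or $T$.

*If.* For the given model, the right-hand sides of (10) and (11) are bounded. By (10), only finitely many $u_t$ exceed $b$, and by assumption they are finite. So (11) shows that
$$
\sum_{t\le T}u_t=\eta\bigl(\operatorname{Loss}^\lambda_F(\zeta^T)-\operatorname{Loss}^\lambda_P(\zeta^T)\bigr)
$$
is bounded above. By Lemma 2, so is $\operatorname{Loss}^\lambda_P(\zeta^T)-\mathcal K^\lambda(\zeta^T)$. Hence $F$ is optimal.

*Only if.* Let $F$ be optimal. Its losses are finite, since $\mathcal K^\lambda$ is finite. For each $T$, Theorem 1 provides a grid model $P$ with $d(\zeta^T\mid P)\le3$ and
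$$
\operatorname{Loss}_P^\lambda(\zeta^T)\ge\mathcal K^\lambda(\zeta^T)-O(1)\ge\operatorname{Loss}_F^\lambda(\zeta^T)-O(1).
$$
By (12), this model satisfies $\sum_{t\le T}\delta_t\le C'$, where $C'$ does not depend on $T$. Thus all the sets
$$
\Bigl\{P\in\mathcal G:\ d(\zeta^T\mid P)\le3,\ \ \sum_{t\le T}\delta_t\le C'\Bigr\}
$$
are nonempty. They are closed, since $d(\zeta^T\mid P)$ is lower semicontinuous in $P$ and the sum depends on finitely many coordinates of $P$. They decrease with $T$, since $d(\zeta^T\mid P)$ is nondecreasing and $\delta_t\ge0$. By compactness they have a common element, and this is the required model. ∎

For bounded $\lambda$ and $B\ge\sup\lambda$, the proof also gives a statement about finite sequences. Lemma 2 with (11), and Theorem 1 with (12), show that $D_F^\lambda(\sigma)$ coincides with
$$
\inf_P\Bigl(d(\sigma\mid P)+\sum_{t\le|\sigma|}\delta(q_t,p_t)\Bigr)
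$$
to within a constant factor and an additive constant.

## 6 The Price of a Non-Fundamental Loss Function

In this section and the next, $\mathbf Y=\{0,1\}$ and there are no objects. A prediction is identified with the probability $p$ that it gives to 1, and $\lambda_y(p):=\lambda(p,y)$.

We consider the *CPMS* loss functions of [15]. These are the CPM loss functions with the following additional properties:

- $\lambda_0$ is increasing, vanishes at 0, and is infinitely differentiable on $[0,1)$;
- $\lambda_1$ is decreasing, vanishes at 1, and is infinitely differentiable on $(0,1]$;
- $\lambda_0'$ and $\lambda_1'$ have no common zero in $(0,1)$.

By propriety, $\lambda_0'(p)=p\,w(p)$ and $\lambda_1'(p)=-(1-p)w(p)$ for a positive continuous function $w$ on $(0,1)$. Consequently,
$$
\mathbb E_q\bigl(\lambda(p,\cdot)-\lambda(q,\cdot)\bigr)=\int_q^p(r-q)\,w(r)\,dr.\tag{13}
$$

Let $k_0$ be the order of the zero of $\lambda_0$ at 0, and $k_1$ that of $\lambda_1$ at 1. We call $k:=\max(k_0,k_1)$ the *degree* of $\lambda$; for symmetric loss functions this is the degree defined in [15]. The Brier and spherical loss functions have degree 2. By Theorems 1 and 2 of [15], optimality under $\lambda$ is equivalent to optimality under log loss if and only if $k=1$. Such loss functions are called *fundamental*.

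For $2\le k<\infty$, the example in [15] is an algorithm that is optimal under $\lambda$ for the all-zero sequence and has $D_F^{\ln}$ of order $T^{1-1/k-\epsilon}$. Another algorithm predicts that sequence perfectly. We determine the gap that can remain when the algorithm may be replaced.

Call a nondecreasing function $h:\{1,2,\dots\}\to[0,\infty)$ *$k$-admissible* if
$$
\sum_{T=1}^\infty\left(\frac{h(T)}T\right)^k<\infty.
$$

**Theorem 3.** *Let $\lambda$ be a CPMS loss function of degree $k$, where $2\le k<\infty$.*

*(a) Every prediction algorithm $F$ can be transformed, independently of $\lambda$, into a prediction algorithm $G$ with the following property. If $F$ is optimal for $\zeta$ under $\lambda$, then $D^{\ln}_G(\zeta^T)\le h(T)$ for some $k$-admissible $h$ and all $T\ge1$.*

*(b) For every $k$-admissible $h$, computable or not, there is a sequence $\zeta$ for which a constant prediction algorithm is optimal under $\lambda$, while every prediction algorithm $G$ satisfies $D_G^{\ln}(\zeta^T)\ge h(T)$ from some $T$ on.*

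Set $\kappa:=1-1/k$. By monotonicity, $h$ is $k$-admissible if and only if the sequence $(2^{-j\kappa}h(2^j))_{j\ge0}$ is in $\ell^k$. In particular, the bound in (a) is always $o(T^{1-1/k})$. For the Brier loss function, an excess log loss of $\sqrt T/\ln T$ from some $T$ on can be forced on all algorithms, whereas $\sqrt{T/\ln T}$ cannot.

**Lemma 5.** *Under the conditions of Theorem 3, $\delta(q,p)\ge c|q-p|^k$ for some $c>0$. If $k_0=k$, then $\lambda_1(0)<\infty$ and $\delta(q,0)=O(q^k)$ for $q\le1/2$.*

*Proof.* The function $w(r)$ is within constant factors of $r^{k_0-2}(1-r)^{k_1-2}$. Together with (13), this gives the second statement.

For the first, suppose that the truncation in the definition of $\delta$ is inactive, so that $\delta$ equals (13). On the middle third of the interval between $q$ and $p$, all of $|r-q|$, $r$, and $1-r$ are at least $|q-p|/3$. So $r(1-r)\ge|q-p|/6$ there. Since $w(r)$ is at least a constant times $(r(1-r))^{k-2}$, integration over this third gives the bound.

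If the truncation is active at the label 1, then $p<q$, and Lemma 4 gives $\eta\delta\ge\mathbb E_qg(u)\ge q\ge|q-p|^k$. The case of the label 0 is symmetric. ∎

*Proof of Theorem 3.* Divide time into epochs $I_j:=\{t:2^j\le t<2^{j+1}\}$, $j\ge0$.

*Part (a).* Consider sequences $\epsilon=(\epsilon_j)$ with $\epsilon_j\in\{1,2^{-1},\dots,2^{-j}\}$. Let $G_\epsilon$ be the strategy that predicts
$$
\hat p_t:=(1-\epsilon_j)p_t+\epsilon_j/2,\qquad t\in I_j.
$$
Let $G$ be the Bayes mixture of the $G_\epsilon$, with the $\epsilon_j$ independent and uniformly distributed. It is computable. For $T\in I_J$, only the $(J+1)!$ choices of $(\epsilon_0,\dots,\epsilon_J)$ matter, so every $\epsilon$ satisfies
$$
\operatorname{Loss}_G^{\ln}(\zeta^T)\le\operatorname{Loss}^{\ln}_{G_\epsilon}(\zeta^T)+\ln(J+1)!.
$$

Suppose that $F$ is optimal for $\zeta$, and take the model $P$ given by Theorem 2. Set $s_t:=|q_t-p_t|$ and $a_j:=(\sum_{t\in I_j}s_t^k)^{1/k}$. By Lemma 5, $(a_j)\in\ell^k$.

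Let $\chi_t:=(q_t-\hat p_t)^2/(\hat p_t(1-\hat p_t))$. Since
$$
\frac{q_t^2}{\hat p_t}+\frac{(1-q_t)^2}{1-\hat p_t}=1+\chi_t,
$$
the process $\exp(\operatorname{Loss}_{G_\epsilon}^{\ln}-\operatorname{Loss}_P^{\ln}-\sum_{t\le T}\chi_t)$ is a $P$-supermartingale. Its average over $\epsilon$ is a test, and so is bounded on $\zeta$. Lemma 2 for the log loss function also gives $\operatorname{Loss}_P^{\ln}(\zeta^T)\le\mathcal K^{\ln}(\zeta^T)+O(1)$. Hence, for all $\epsilon$ and all $T\in I_J$,
$$
D_G^{\ln}(\zeta^T)\le\sum_{t\le T}\chi_t+2\ln(J+1)!+O(1).\tag{14}
$$

For $t\in I_j$ we have $\hat p_t(1-\hat p_t)\ge\epsilon_j/4$ and $|q_t-\hat p_t|\le2\max(s_t,\epsilon_j)$. As $k\ge2$, this gives
$$
\chi_t\le16\bigl(\epsilon_j+s_t^k/\epsilon_j^{k-1}\bigr).
$$
Put $\theta_j:=\max(2^{-j/k}a_j,2^{-j})\in[2^{-j},1]$ and choose $\epsilon_j\in[\theta_j,2\theta_j)$. Since $a_j^k\le2^j\theta_j^k$,
$$
\sum_{t\in I_j}\chi_t\le48\cdot2^j\theta_j\le48(2^{j\kappa}a_j+1).
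$$
So, for a large enough constant $C''$, the right-hand side of (14) is at most
$$
h(T):=48\sum_{j\le J}2^{j\kappa}a_j+C''(J+1)^2,\qquad T\in I_J.
$$
The sequence $\bigl(\sum_{j\le J}2^{-(J-j)\kappa}a_j\bigr)_J$ is the convolution of an $\ell^k$ sequence with an $\ell^1$ sequence, and so lies in $\ell^k$. Therefore $h$ is $k$-admissible.

*Part (b).* By symmetry, assume $k_0=k$. Any $\ell^k$ sequence stays in $\ell^k$ after multiplication by factors tending to infinity slowly enough. We can therefore choose powers of two $n_j$ with
$$
(2^{-j\kappa}n_j)\in\ell^k,\qquad\frac{n_j}{h(2^{j+2})+j^2}\to\infty.\tag{15}
$$
Then $m_j:=2^j/n_j\ge16$ for all $j$ from some $j_0$ on. For these $j$, cut $I_j$ into $n_j$ consecutive *cells* of length $m_j$, numbered $1,\dots,n_j$.

Assign a cell to program number $\nu$ if $2^\nu$ is the largest power of two dividing the cell's number. Only programs $\nu\le j$ occur in epoch $j$. Each fixed $\nu$ receives $n_j/2^{\nu+1}$ cells when $j$ is large.

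We define a model $P$. Before epoch $j_0$ it predicts $1/2$. In a cell of length $m$, the labels are independent with a common probability of 1. This probability is either $1/(100m)$ ("low") or $5/m$ ("high"), and is chosen at the start of the cell as follows.

If the cell's program does not compute a prediction algorithm, choose low. Otherwise, identify that algorithm $G$ with the measure it defines. Let $E$ be the event that all labels in the cell are 0. Use the program to compute a rational approximation, with error at most $0.1$, to the probability $G(E)$ given the past. Choose low if the approximation is at most $1/2$, and high otherwise.

Conditionally on the past, the low case gives $G(E)\le0.6$ and $P(E^c)\le0.01$. The high case gives $G(E^c)\le0.6$ and $P(E)\le e^{-5}<0.01$. In both cases, the Cauchy–Schwarz inequality applied separately on $E$ and $E^c$ yields
$$
\sum_{\rho\in\{0,1\}^m}\sqrt{G(\rho\mid\text{past})\,P(\rho\mid\text{past})}\le\sqrt{0.6}+0.1<e^{-0.1}.\tag{16}
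$$

Fix a prediction algorithm $G$ with program $\nu$, and put $N:=n_j/2^{\nu+1}$ for large $j$. The process $V_T:=\sqrt{G(\zeta^T)/P(\zeta^T)}$ is a $P$-supermartingale. By (16), its expectation at the end of epoch $j$ is at most $e^{-0.1N}$. By Ville's inequality, the probability that it exceeds $e^{-0.05N}$ at some later time is at most $e^{-0.05N}$. These probabilities are summable over $j$, by (15). So, $P$-almost surely, for all large $j$ and all $T\in I_{j+1}$,
$$
\operatorname{Loss}_G^{\ln}(\zeta^T)\ge-\ln P(\zeta^T)+0.1\,n_j/2^{\nu+1}.\tag{17}
$$
Choose $\zeta$ that has this property for each of the countably many $G$ and is Martin-Löf random for $P$. This is possible by (5).

The table of $P$ up to the end of epoch $j+1$ can be computed from $n_{j_0},\dots,n_{j+1}$ and the list of those programs $\nu\le j+1$ that compute prediction algorithms. This takes $O(j^2)$ bits. Hence $\mathcal K^{\ln}(\zeta^T)\le-\ln P(\zeta^T)+O(j^2)$ for $T\in I_{j+1}$. Together with (15) and (17), this gives $D_G^{\ln}(\zeta^T)\ge h(2^{j+2})\ge h(T)$ for all large $T$.

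Finally,
$$
\sum_{t\in I_j}q_t^k\le2^j(5/m_j)^k=(5\cdot2^{-j\kappa}n_j)^k,
$$
which is summable over $j$. By Lemma 5 and Theorem 2, the algorithm that always predicts 0 is optimal for $\zeta$ under $\lambda$. ∎

## 7 Sequences That Admit Optimal Prediction

Call $\zeta\in\{0,1\}^\infty$ *$\lambda$-predictable* if some prediction algorithm is optimal for it under $\lambda$. Theorem 3 shows that this class depends on $\lambda$. We now show that the dependence survives arbitrary computable recoding of the data.

A total function $f$ is *diagonally noncomputable* (DNC) if $f(i)\ne\varphi_i(i)$ whenever $\varphi_i(i)$ is defined, where $(\varphi_i)$ is the standard numbering of the partial computable functions.

**Theorem 4.** *Let $\lambda$ be a CPMS loss function. The Turing degrees of the noncomputable $\lambda$-predictable sequences are:*

- *the degrees of the fair-coin Martin-Löf random sequences, if $\lambda$ is fundamental;*
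- *the degrees that compute a DNC function, otherwise.*

*Proof.* If $\lambda$ is fundamental, every $\lambda$-predictable sequence is Martin-Löf random for a computable measure, and every fair-coin random sequence is $\lambda$-predictable [15]. The Levin–Kautz theorem [8, 20] says that a noncomputable sequence that is Martin-Löf random for a computable measure is Turing equivalent to a fair-coin Martin-Löf random sequence. This proves the first statement.

Next, let $F$ be optimal under $\lambda$ for a noncomputable $\zeta$. Then $\operatorname{Loss}^\lambda_F(\zeta^T)\to\infty$. Otherwise $|p_t-y_t|\to0$, and $\zeta$ could be computed from a finite prefix by rounding the predictions.

Apply (3), with weights $2^{-K(\tau)}$, to the algorithms that predict the bits of a string $\tau$ with certainty. This gives
$$
K(\zeta^T)\ln2\ge\eta\mathcal K^\lambda(\zeta^T)-O(1)\ge\eta\operatorname{Loss}_F^\lambda(\zeta^T)-O(1).
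$$
So with oracle $\zeta$ we can find a string whose complexity exceeds any given bound. Since $K(\varphi_i(i))\le i+O(1)$, this yields a DNC function (cf. [9]).

Conversely, let $\lambda$ be non-fundamental, and let $A\in\{0,1\}^\infty$ compute a DNC function $f$. We use the following standard fact (cf. [9]): given an index of a computably enumerable set $W\subseteq\mathbb N$ and a bound $N\ge|W|$, the function $f$ computes a number outside $W$. To see this, identify $\mathbb N$ with $\mathbb N^N$. Let $i_l$ be a program that outputs the $l$th coordinate of the $l$th element enumerated into $W$. Then $(f(i_1),\dots,f(i_N))\notin W$.

By symmetry, assume $k_0\ge2$. Then $w$ is bounded near 0, and so $\lambda_1(0)<\infty$. Let $F\equiv0$ and $D:=D_F^\lambda$. The function $D$ is finite, lower semicomputable, and bounded below. Fix an integer $c$ with $D\ge-c$ and $D(\Box)\le c-1$. Since $\mathcal K^\lambda$ is a superloss process, for each string $\tau$ there is $p$ with
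$$
D(\tau0)\le D(\tau)-\lambda_0(p),\qquad D(\tau1)\le D(\tau)+\lambda_1(0)-\lambda_1(p).\tag{18}
$$

We build strings $\Box=\sigma_0\preceq\sigma_1\preceq\cdots$ with $D(\sigma_n)\le c-2^{-n}$. Given $\sigma_{n-1}$, compute positive rationals $\rho<1$ and $\gamma$ with $\lambda_1(0)-\lambda_1(\rho)<2^{-n}$ and $\gamma<\lambda_0(\rho)$. Consider the computably enumerable set
$$
W:=\{i:\ D(\sigma_{n-1}0^i1)>c-2^{-n}\}.
$$
By (18), $D(\sigma_{n-1}0^i)$ is nonincreasing in $i$, and so is at most $c-2^{-n+1}$. If $i\in W$, the prediction $p$ in (18) at $\tau=\sigma_{n-1}0^i$ must therefore exceed $\rho$. Then $D(\tau0)\le D(\tau)-\gamma$. As $D\ge-c$, it follows that $|W|\le2c/\gamma$.

Using $f$, find $j\notin\{\lfloor i/2\rfloor:i\in W\}$, and set $\sigma_n:=\sigma_{n-1}0^{2j+A_n}1$. Then $D(\sigma_n)\le c-2^{-n}$.

The limit $\zeta$ of these strings satisfies $\sup_TD(\zeta^T)\le c$, so $F$ is optimal for it. It is computable from $A$. In turn, $A$ can be read off from the parities of the runs of zeros in $\zeta$. ∎

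**Corollary 3.** *Let $\lambda$ be a non-fundamental CPMS loss function, such as the Brier loss function, and let $\epsilon>0$. There is a randomized algorithm that, with probability at least $1-\epsilon$, outputs a noncomputable $\lambda$-predictable sequence from which no noncomputable log-predictable sequence can be computed.*

*Proof.* Bienvenu and Patey [1, Theorem 4] give a randomized algorithm that, with probability at least $1-\epsilon$, outputs a DNC function $f$ computing no fair-coin Martin-Löf random sequence. Apply the construction above, which is uniform in $f$, with $A$ coding the graph of $f$. The claim follows from the first statement of Theorem 4. ∎

## 8 Questions and Answers

*Why does Theorem 1 take the largest loss rather than the smallest?*

A model may contain information about the data. One that gives $\sigma$ probability close to 1 makes $\sigma$ typical and predicts it almost perfectly, however complex $\sigma$ is. Typicality prevents a model from doing much worse than $\mathcal K^\lambda$, but not from doing better.

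*Is the oracle in the definition of typicality needed?*

Yes. Let $M$ be the a priori semimeasure without an oracle, and choose a binary sequence whose prefixes satisfy $M(\tau)\le2^{-|\tau|}$. Let $P$ give the correct label probability $0.99$ at odd steps and $0.26$ at even steps. Then $P\ge M$ on all prefixes. But the Brier loss of $P$ exceeds $0.54$ per two steps, while that of the constant prediction $1/2$ is $0.5$. Without the oracle, (6) would be wrong by a linear term.

*Do Theorems 1 and 2 cover games whose predictions are not probabilities?*

Yes. Let the predictions range over any effectively compact computable metric space. Let the loss function be computable and mixable, with some prediction having finite losses. For a positive rational $q$, define $\lambda(q,\cdot)$ as the loss vector of a prediction minimizing the $q$-expected loss.

This vector is unique, since mixing two different minimizing vectors by (1) would strictly reduce the expected loss. It is computable from $q$, since each of its coordinates is both the maximum and the minimum of the corresponding loss over the effectively closed set of minimizers. The proofs in Sections 4 and 5 then apply unchanged.

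*Can the model in Theorem 2 be chosen computable?*

Not in general. In the absence of objects, a computable model would be a log-optimal prediction algorithm for the sequence. The sequences in Theorem 3(b) with unbounded $h$ have no such algorithm.

*What happens to the limit theorems for the Brier game?*

Corollary 2 turns classical effective laws into Brier laws whenever they are stable under square-summable changes of the predictions. For example, $\sum_t(q_t-p_t)^2<\infty$ implies $\sum_{t\le T}|q_t-p_t|=o(\sqrt T)$. So for a Brier-optimal algorithm, $\sum_{t\le T}(y_t-p_t)$ is within $o(\sqrt T)$ of the martingale $\sum_{t\le T}(y_t-q_t)$ evaluated on a Martin-Löf random sequence. This explains why the strong law of large numbers and the law of the iterated logarithm have counterparts in [14].

## 9 Conclusion

The log loss function is fundamental in a stronger sense than being the most selective. The classical theory of randomness attaches to each data sequence a single set of probability measures. Every predictive complexity on a finite label space is obtained by maximizing the loss over that set. Optimality under a CPM loss function certifies that the predictions are close to those of some measure for which the data are random. Under the log loss function, in the absence of objects, the algorithm's own measure will do. Under the Brier or spherical loss function, the measure may be noncomputable, and Theorem 3 says how far every algorithm can then be from log-optimal.
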